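# A Short Proof of the Parallel Bounds for All-Sources Generalized Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, each arc charges a real cost per unit of flow and scales the flow by a positive multiplier. Oldham and Pratt showed that the all-sources generalized shortest paths problem with $n$ vertices and $O(n^2)$ arcs can be solved in $O(\log^4 n)$ time by $n^{O(\log n)}$ processors of a CREW PRAM with unit-cost arithmetic. Their proof computes with lower envelopes of linear functions. We give a shorter proof that constructs no envelopes. In each round, every stored walk chooses at most $2n$ partners by comparing numerical labels. In the same setting, the time drops to $O(\log^3 n)$.

## 1 Introduction

An arc $a$ of a generalized network delivers $\mu(a)$ times the flow it receives, as happens when money is exchanged or goods spoil in transit. The generalized shortest paths problem (GSP) asks for the cheapest way to dispose of one unit of flow supplied at a source. When a cheapest way exists, it can be taken to be a lasso, which carries the flow to a cycle that absorbs it.

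Ordinary shortest paths are found in parallel by repeated squaring, keeping one walk for each pair of vertices. With multipliers, the better of two walks depends on what happens to the flow afterward, so one must keep a list of walks. Concatenating all pairs can square the list's length in each round. The difficulty is to concatenate few pairs without losing the optimum.

**Previous Work** The dual of the GSP has two variables per inequality. Nelson [Nel78] decided the feasibility of such systems in quasi-polynomial time. Lueker, Megiddo, and Ramachandran [LMR90] parallelized his method, obtaining $O((\log m+\log^2 n)\log^2 n)$ time with $mn^{O(\log n)}$ processors for $m$ inequalities in $n$ variables.

Oldham and Pratt [OP99, Theorem 4] proved two bounds for the all-sources problem: $O(n^2)$ time with $n^2 3^n$ processors, and $O(\log^4 n)$ time with $n^{O(\log n)}$ processors. They show that lower envelopes form a closed semiring. Following [LMR90], they implement its operations using parallel merging, ranking, and nearest-ones algorithms, and they bound the number of pieces by recurrences. Similar counts appear in Gusfield's work on parametric shortest paths [Gus80] (see [GR19]) and in work on time-dependent shortest paths [FHS14].

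The polynomial-time algorithms of Cohen and Megiddo [CM94] and of Hochbaum and Naor [HN94] retain only the walks that matter at one dual solution. They identify these walks by searches that do not run in polylogarithmic time. See [Kar22] for an account.

**Our Contribution** We obtain both resource bounds of [OP99, Theorem 4] from one algorithm, different from either of theirs. It keeps an unsorted array of walks and gives each walk two labels. Each walk then picks one successor and one predecessor per vertex. The array therefore grows by a factor of exactly $2n$ per round, and there are no pieces to count. Useless and repeated walks are never removed, so the only parallel subroutine in a round is finding a minimum. The correctness proof compares the labels with one fixed dual solution. The only theorem we import is linear programming duality.

Repeated squaring and the representation of a walk by a linear function come from the work above. Our partner rule is suggested by the observation, used in [LMR90, OP99], that each breakpoint of a composition comes from one of its two factors. What we add is that this observation can serve as the whole algorithm, applied to arbitrary lists of walks.

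Our time bound is smaller by a factor of $\log n$. We use $n^{2\lg n+O(1)}$ processors, where the analysis in [OP99] gives $n^{\lg n+O(1)}$. Both are within the theorem's bound of $n^{O(\log n)}$.

**Outline of the Paper** Section 2 states the problem and reduces it to finding tight walks. Section 3 gives the partner rule and shows that it preserves tight walks. Section 4 iterates the rule and derives the bounds.

## 2 Generalized Shortest Paths Problems

An instance consists of

- a directed graph $G=(V,A)$ with $n\ge2$ vertices and $m$ arcs,
- a real cost $c(a)$ for each arc, and
- a real multiplier $\mu(a)>0$ for each arc.

Loops and parallel arcs are allowed. Our resource bounds assume $m=O(n^2)$, which is automatic when arcs are vertex pairs, as in [OP99]. Arithmetic operations and comparisons take unit time.

The GSP with source $s$ is the linear program

$$
\begin{aligned}
\text{minimize}\quad&\sum_{a\in A}c(a)f(a)\\
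\text{subject to}\quad&\sum_{a\text{ leaving }v}f(a)-\sum_{a\text{ entering }v}\mu(a)f(a)=\begin{cases}1&v=s,\\0&v\ne s,\end{cases}\\
&f\ge0 .
\end{aligned}
$$

The *all-sources* problem (ASGSP) asks for an optimal flow for every source that has one. Corollary 6 also recognizes the sources that have none.

With each walk $W$ we associate a strictly increasing function

$$W(x)=c(W)+\mu(W)x .$$

For a single arc this is a definition. An empty walk is given the identity function, and a concatenation is given $(PQ)(x)=P(Q(x))$. Sending $\varphi$ units into $W$ costs $\varphi\,c(W)$ and delivers $\varphi\,\mu(W)$ units at its end.

A *lasso* from $s$ is a pair $(P,C)$, where $P:s\rightsquigarrow v$ is a walk and $C:v\rightsquigarrow v$ is a closed walk that is *lossy*, meaning $\mu(C)<1$. Neither walk need be simple. The lasso's flow sends one unit into $P$ and $\varphi=\mu(P)/(1-\mu(C))$ units into $C$. This flow is feasible because $\varphi=\mu(P)+\mu(C)\varphi$. Its cost is

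$$P\!\left(\frac{c(C)}{1-\mu(C)}\right).\tag{1}$$

A *price vector* is a vector $y\in\mathbf R^V$ with $y_u\le a(y_v)$ for every arc $a:u\to v$. The dual of the GSP maximizes $y_s$ over price vectors. By linear programming duality [Sch86], a feasible source $s$ has an optimal flow if and only if a price vector exists. In that case the dual maximum is attained and equals the minimum cost.

Given a price vector, monotonicity yields $y_u\le W(y_v)$ for every walk $W:u\rightsquigarrow v$. Call $W$ *tight* if equality holds. Since the functions are strictly increasing, a walk is tight exactly when all its arcs are.

The next theorem is a form of the known path-and-cycle characterization [Sho81, Old99]. We include its proof.

**Theorem 1** *If the price vector $y$ maximizes $y_s$, then some lasso from $s$ consists of two tight walks, each with at most $n$ arcs.*

**Proof:** Suppose not. Then, in the subgraph of tight arcs, no lossy simple cycle is reachable from $s$. Let $g_v$ be the maximum of $1/\mu(W)$ over tight walks $W:s\rightsquigarrow v$, or $0$ if there are none. The maximum exists because cutting a simple cycle out of such a walk does not increase its multiplier.

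The empty walk gives $g_s\ge1$. Extending a walk by one arc gives $g_u\le\mu(a)g_v$ for every tight arc $a:u\to v$. All other arcs have slack, so $y+\varepsilon g$ is a price vector for small $\varepsilon>0$. This contradicts the maximality of $y_s$. □

## 3 A Partner Rule for Walks

In this section, we show how to choose a few concatenations from a list of walks so that tight walks survive, whatever the price vector may be.

Let $H$ be a finite list of walks. Two walks are *parallel* if they have the same start and the same end. Write $W\preceq W'$ if $(\mu(W),c(W))$ is lexicographically at most $(\mu(W'),c(W'))$. The *head label* and *tail label* of $W\in H$ are

$$
h(W)=\max\left\{\frac{c(W)-c(W')}{\mu(W')-\mu(W)}\;:\;W'\in H\text{ parallel to }W,\ \mu(W')>\mu(W)\right\},
\qquad t(W)=W(h(W)).
$$

Both are $-\infty$ if the set is empty. Each fraction is the least $x$ for which $W(x)\le W'(x)$. If instead $W\preceq W'$ and the multipliers are equal, this inequality holds for all $x$. Hence, for real $x$,

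$$h(W)\le x\iff W(x)\le W'(x)\text{ for all }W'\in H\text{ parallel to }W\text{ with }W\preceq W'.\tag{2}$$

**Lemma 2** *Let $y$ be a price vector, and let $W:u\rightsquigarrow v$ be a tight walk in $H$.*

*(a) We have $h(W)\le y_v$ and $t(W)\le y_u$.*

*(b) Let $R\in H$ be parallel to $W$, with $R\preceq W$. If $h(R)\le y_v$ or $t(R)\le y_u$, then $R$ is tight.*

**Proof:** (a) Every parallel walk $W'$ satisfies $W(y_v)=y_u\le W'(y_v)$, so (2) gives $h(W)\le y_v$. Applying the function $W$ gives $t(W)\le y_u$.

(b) If $t(R)\le y_u$, then $R(h(R))\le y_u\le R(y_v)$. Thus $h(R)\le y_v$ under either hypothesis. By (2), $R(y_v)\le W(y_v)=y_u$, so $R$ is tight. □

### 3.1 The Joining Operation

The list $\operatorname{Join}(H)$ has two entries for each entry $W$ of $H$ and each vertex $z$.

- The *forward entry* is $WQ$, where $Q$ is the $\preceq$-least walk in $H$ that runs from the end of $W$ to $z$ and has $t(Q)\le h(W)$.
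- The *backward entry* is $PW$, where $P$ is the $\preceq$-least walk in $H$ that runs from $z$ to the start of $W$ and has $h(P)\le t(W)$.

Ties are broken by position in $H$. An entry is left blank if no partner qualifies or if $W$ is itself blank. Counting blanks, $\operatorname{Join}(H)$ has exactly $2n|H|$ entries.

For example, let $H$ consist of arcs $P_1(x)=1+x$ and $P_2(x)=2+x/2$ from $u$ to $w$, and arcs $Q_1(x)=2x$ and $Q_2(x)=3+x$ from $w$ to $v$. The labels at $w$ are $h(P_1)=t(Q_1)=-\infty$, $h(P_2)=2$, and $t(Q_2)=6$. The rule produces $P_1Q_1$ twice, $P_2Q_1$, and $P_2Q_2$. It omits $P_1Q_2$, whose function $4+x$ always exceeds the function $2+x$ of $P_2Q_1$.

**Lemma 3** *Let $y$ be a price vector. If $H$ contains tight walks $P:u\rightsquigarrow w$ and $Q:w\rightsquigarrow v$, then $\operatorname{Join}(H)$ contains a tight walk $u\rightsquigarrow v$ with multiplier at most $\mu(P)\mu(Q)$.*

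**Proof:** By Lemma 2(a), both $h(P)$ and $t(Q)$ are at most $y_w$.

If $t(Q)\le h(P)$, then $Q$ qualifies for the forward entry of $P$ and $v$. That entry is therefore $PQ'$ for some $Q'\preceq Q$ with $t(Q')\le h(P)\le y_w$. By Lemma 2(b), $Q'$ is tight.

Otherwise $P$ qualifies for the backward entry of $Q$ and $u$. That entry is $P'Q$ for some $P'\preceq P$ with $h(P')\le t(Q)\le y_w$. By Lemma 2(b), $P'$ is tight.

In both cases the entry is tight, and the definition of $\preceq$ bounds its multiplier. □

## 4 A Parallel Generalized Shortest Path Algorithm

In this section, we solve the ASGSP by joining $K=\lceil\lg n\rceil$ times. Prices occur only in the analysis.

---

**Algorithm 1** Partner Algorithm for the ASGSP

// Initialization
  $H_0\leftarrow$ all arcs, together with the empty walk at each vertex

// Rounds
  **for** $k=1,\dots,K$ **do**
    $H_k\leftarrow\operatorname{Join}(H_{k-1})$, using labels computed in $H_{k-1}$

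// Output
  **for all** sources $s$ **do**
    among lassos $(P,C)$ from $s$ with $P,C\in H_K$, choose one minimizing (1)
    return its flow, or "none" if there is no such lasso

---

**Lemma 4** *Every flow returned by Algorithm 1 is feasible. For each source that has an optimal flow, the algorithm returns one.*

**Proof:** The flow of every lasso is feasible. Now let $s$ have an optimal flow, and fix an optimal dual solution $y$, so that the minimum cost is $y_s$.

We claim that, for every tight walk with at most $2^k$ arcs, $H_k$ contains a parallel tight walk whose multiplier is no larger. For $k=0$, take the walk itself. For $k>0$, split it into two walks with at most $2^{k-1}$ arcs each. Both are tight. Replace them by members of $H_{k-1}$ using induction, and apply Lemma 3.

Apply the claim to the two walks of Theorem 1. We obtain tight walks $P:s\rightsquigarrow v$ and $C:v\rightsquigarrow v$ in $H_K$ with $\mu(C)<1$. The equation $C(y_v)=y_v$ gives $c(C)/(1-\mu(C))=y_v$. By (1), this lasso costs $P(y_v)=y_s$. □

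### 4.1 Running Times

Every list has at most

$$N=(m+n)(2n)^K=n^{\lg n+O(1)}$$

entries. An entry stores its endpoints, cost, and multiplier, and pointers to the two entries from which it was formed.

**Theorem 5** *With real costs, positive multipliers, and $m=O(n^2)$, the ASGSP can be solved on a unit-cost CREW PRAM in $O(\log^3 n)$ time with $n^{O(\log n)}$ processors. In particular, it can be solved within both bounds of [OP99, Theorem 4]:*

| *time* | *processors* |
|---|---|
| $O(n^2)$ | $n^2 3^n$ |
| $O(\log^4 n)$ | $n^{O(\log n)}$ |

**Proof:** Lemma 4 gives correctness. Each head label is a maximum over at most $N$ candidates, and each partner is a minimum over at most $N$ candidates. The final choice for a source is a minimum over at most $N^2$ candidates. A candidate is tested and evaluated in constant time. With $nN^2$ processors, balanced comparison trees perform each of these steps, for all entries or sources at once, in $O(\log N)=O(\log^2 n)$ time. Every new entry has a position fixed in advance, so writes are exclusive. The $K$ rounds and the final choice thus take $O(\log^3 n)$ time.

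To write out a lasso's flow, follow the pointers down $K$ levels. An amount $\varphi$ sent into $PQ$ becomes $\varphi$ sent into $P$ and $\varphi\mu(P)$ sent into $Q$. This produces fewer than $4n$ arc occurrences, whose amounts are summed arc by arc. All of this takes $O(\log n)$ time.

The table's second row is immediate. The first holds because $nN^2=O(n^2 3^n)$, so $n^2 3^n$ processors can run the algorithm with constant slowdown. □

**Corollary 6** *Under the same assumptions and within the same bounds, one can determine for each source whether its GSP is infeasible, is unbounded, or has an optimal flow.*

**Proof:** First run Algorithm 1 with all costs zero. Every feasible flow is then optimal, so a flow is returned exactly for the feasible sources. By duality, it remains to decide whether a price vector exists for the true costs.

Add at each vertex $v$ a loop with multiplier $1/2$ and cost $M/2$. Its dual constraint is $y_v\le M$, so for sufficiently large $M$ the loops do not affect whether a price vector exists. They make every source feasible. Run Algorithm 1 on this network, and let $p_s$ be the cost returned for $s$.

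If a price vector exists, every $p_s$ is defined and is the minimum cost for $s$. Then $p_u\le a(p_v)$ for each arc $a:u\to v$, since one unit on $a$ plus $\mu(a)$ times an optimal flow for $v$ is feasible for $u$. Hence a price vector exists if and only if $p$ is one, which we check arc by arc.

No value of $M$ is needed. The multipliers do not involve $M$, so every cost and finite label has the form $\alpha+\beta M$. Comparing the pairs $(\beta,\alpha)$ lexicographically reproduces the computation for all sufficiently large $M$. □

Oldham and Pratt assume that every vertex is reachable from the source. To disregard unreachable vertices, apply these results separately to the subgraph reachable from each source. Boolean matrix squaring finds the subgraphs in $O(\log^2 n)$ time, and the number of processors grows by a factor of $n$.
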